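\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\bH}{\mathbf H}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Stable Linear Equilibria of Ergodic LQG Mean Field Games\\ with Private Observations and Hidden Common Noise\\ Are Algebraic in Every Dimension}
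\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study many identical followers who respond to a finite-dimensional linear strategy of a leader. The common noise is hidden, and each follower sees only a private noisy signal that depends on the state average. Coefficients are constant, noise is additive, costs are quadratic long-run averages, and each individual system is stable and nonsingular. Such games produce an infinite regress of forecasts, which finite-dimensional filters do not solve in general. We prove that, with $p$ controls and $m$ signals per follower, every symmetric stationary linear mean field equilibrium with exponentially decaying memory has an \emph{algebraic} transfer function. It solves a matrix Riccati equation whose coefficients are rational functions of the frequency and contain finitely many unknown constants. Its degree is at most $\binom{2p+m}{p}$, whatever the dimensions of the states and noises. No monotonicity or smallness is assumed. The bound is attained for all $p$ and $m$, with Galois group $\mathfrak S_{2p+m}$. Each such equilibrium yields an $O(N^{-2})$-Nash equilibrium for $N$ followers that uses $O(\log N)$ filter states. Existence is proved for weak coupling and a stable leader, and the constants are computed in a scalar example.

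\vspace{2mm}
\noindent{\bf Keywords:}\quad Mean field game, partial observation, common noise, Riccati equation, algebraic function, $\varepsilon$-Nash equilibrium

\section{Introduction}

The theory of {\it mean field games} (MFGs), due to Lasry and Lions \cite{LL} and Huang et al. \cite{HMC}, constructs approximate equilibria in which each member of a large population uses only local information. In the {\it linear-quadratic-Gaussian} (LQG) case without common noise, the limiting state average is deterministic and is computed from Riccati equations. A common noise makes this average random. If neither the noise nor the average is observed, the agents have to estimate them.

Caines and Kizilkale \cite{CK} and Bensoussan et al. \cite{BFH} studied partially observed LQG MFGs by means of finite-dimensional filters. Our starting point is the work of Si and Shi \cite{SS} on a mean field Stackelberg game whose common noise is hidden from everyone. Their decentralized controls are adapted to each agent's own Brownian motion. The limiting average control is therefore deterministic, and Riccati equations close the problem. They leave the partially observed problem open.

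That problem is of a different kind. A follower who observes even his own state learns something about the common noise. The average control then depends on that noise and enters everybody's observations. Each follower must estimate the average estimate, the average estimate of that estimate, and so on. This is the problem of forecasting the forecasts of others, raised by Townsend \cite{To}.

Kasa \cite{Ka} approached it in the frequency domain. Huo and Takayama \cite{HT} proved that equilibria have a finite-state representation when the signals are given finite ARMA processes, and that this can fail for endogenous signals. Makarov and Rytchkov \cite{MR} and Chahrour and Jurado \cite{CJ} proved infinite dimensionality in other discrete-time models. For general endogenous signals, the available methods are numerical iteration, as in Han et al. \cite{HTW}, and fixed point equations in function spaces, as in Babichenko's continuous-time games \cite{Ba}. For related team problems, see Whittle and Rudge \cite{WR}, Srikant and Ba\c sar \cite{SB}, and Bayraktar and Kara \cite{BK}.

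In this paper we determine what replaces the finite-dimensional filter, for general matrix coefficients. The standing hypotheses are Assumptions \ref{A1} and \ref{A2}. An equilibrium always means a symmetric, stationary, linear mean field equilibrium with exponentially decaying memory (Problem \ref{limit}). The contributions are the following.
\begin{itemize}
\item Every equilibrium solves an asymmetric algebraic Riccati equation over the field $\C(s)$ of rational functions, with finitely many unknown constants. It is algebraic of degree at most $\binom{2p+m}{p}$, where $p$ and $m$ count one follower's controls and signals (Theorem \ref{main}).
\item Equilibria exist when the coupling is weak and the leader is stable (Theorem \ref{exist}). The degree bound is attained for every $p$ and $m$. If $p\ge2$ or $m\ge3$, there is no general solution by radicals (Theorem \ref{sharp}).
\item Every equilibrium gives an $O(N^{-2})$-Nash equilibrium for $N$ followers, also against nonlinear deviations. Filters with $O(\log N)$ states suffice (Theorem \ref{nash}).
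\end{itemize}

Unlike \cite{SS}, we use additive noise and an infinite horizon. We solve the followers' game, in which the regress arises, for an arbitrary announced finite-dimensional linear strategy of the leader. We do not optimize that strategy.

The proof rests on three matrix expressions that extend meromorphically to both half-planes and must therefore be rational. This principle underlies Tutte's method of invariants; see Bernardi et al. \cite{BBR} for scalar functional equations in enumeration. We also use the classical Wiener--Hopf optimality condition \cite{YJB} and the link between Riccati equations and invariant subspaces \cite{LR}. The new steps are the matrix invariants and the argument that gives algebraicity without a genericity hypothesis.

Section 2 formulates the game. Section 3 treats the limiting problem and contains the main results. Section 4 returns to finitely many followers. Section 5 works out an example, and Section 6 concludes.

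\section{Problem formulation}

We begin with notation. Let $\T=\mathrm i\R\cup\{\infty\}$, a circle in the Riemann sphere. Closed half-planes include $\infty$. Write $F^*(s)=F(-s)^\top$.

Let $\cO_+$ (resp. $\cM_+$) be the functions that are holomorphic (resp. meromorphic) near the closed right half-plane. Define $\cO_-$ and $\cM_-$ in the same way on the left. The same symbols are used for matrices. Both $\cM_\pm$ are subfields of the field $\cM$ of meromorphic germs along $\T$. The map $*$ exchanges them, and
\begin{equation}\label{liou}
\cM_+\cap\cM_-=\C(s).
\end{equation}

A {\it filter} is a function $F(s)=F(\infty)+\int_\R e^{-st}f(t)dt$, where $F(\infty)$ and $f$ are real and $|f(t)|\le Ce^{-\alpha|t|}$ for some $C,\alpha>0$. It is {\it causal} if $f=0$ on $(-\infty,0)$. Put $[F]_+=\int_0^\infty e^{-st}f(t)dt$. Filters act on processes by convolution. In particular, $(F\dot\eta)(t)=\int f(t-r)d\eta(r)$ if $F(\infty)=0$.

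Two standard facts will be used. A square causal filter whose determinant has no zero in the closed right half-plane has a causal filter as its inverse (the Paley--Wiener theorem, \cite[Chapter 2]{GLS}). A function in $\cO_+$ that is real on $[0,\infty)$ is a causal filter, since its Laplace inversion contour can be taken compact in $\operatorname{Re}s<0$.

Time runs over $\R$, and all states have second moments bounded in time. Let $W,W_1,\dots,W_N$ be independent standard vector Brownian motions. The process $W$ collects the common noise and the leader's noise. Put $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$, and denote other averages likewise.

The leader announces a finite-dimensional time-invariant linear strategy. After its internal state is appended to his own, his state satisfies
\begin{equation}\label{leader}
dx_0=[A_0x_0+E_0x^{(N)}]dt+\widetilde\sigma_0dW.
\end{equation}
Follower $i$ has a control $u_i\in\R^p$ and an observation $y_i\in\R^m$, with
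\begin{equation}\label{follower}
\left\{\begin{aligned}
dx_i&=[A_1x_i+B_1u_i+E_1x^{(N)}+G_1x_0]dt+\sigma_1dW_i+\widetilde\sigma_1dW,\\
dy_i&=[H_1x_i+E_2x^{(N)}+G_2x_0]dt+\sigma_2dW_i+\widetilde\sigma_2dW.
\end{aligned}\right.
\end{equation}
His cost functional is
\begin{equation}\label{cost}
\mathcal J_i=\limsup_{T\to\infty}\frac1T\E\int_0^T|e_i|^2dt,\qquad e_i=C_1x_i+D_1u_i+E_3x^{(N)}+G_3x_0.
\end{equation}
All coefficients are constant real matrices of arbitrary compatible sizes. Observing exactly one's own state corresponds to $H_1=0$ and $(E_2,G_2,\sigma_2,\widetilde\sigma_2)=(E_1,G_1,\sigma_1,\widetilde\sigma_1)$. Define
\begin{gather*}
P=D_1+C_1(s-A_1)^{-1}B_1,\qquad P_w=C_1(s-A_1)^{-1}\sigma_1,\\
S_w=\sigma_2+H_1(s-A_1)^{-1}\sigma_1,\qquad \Sigma=S_wS_w^*.
\end{gather*}

\begin{assumption}\label{A1}
$A_1$ is Hurwitz.
\end{assumption}
\begin{assumption}\label{A2}
$P^*P>0$ and $\Sigma>0$ on $\T$.
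\end{assumption}

Assumption \ref{A2} is the usual nonsingularity condition of LQG control for one follower in isolation. Neither assumption restricts the coupling matrices $E_0,\dots,E_3$.

Split $x_i=x_i^u+x_i^w+x^c$, where $x_i^u=(s-A_1)^{-1}B_1u_i$ and $x_i^w=(s-A_1)^{-1}\sigma_1\dot W_i$. The remainder $x^c$ does not depend on $i$. A follower knows his past controls, so we may replace his observation by
$$d\eta_i=dy_i-H_1x_i^udt.$$
With the aggregate state $z=(x_0,x^c,x^{u,(N)})$, the system becomes
\begin{equation}\label{agg}
\left\{\begin{aligned}
dz&=[\cA z+\cB u^{(N)}+\mathcal Ex^{w,(N)}]dt+\cS dW,\\
\dot\eta_i&=\cC z+E_2x^{w,(N)}+\widetilde\sigma_2\dot W+S_w\dot W_i,\\
e_i&=Pu_i+P_w\dot W_i+\cQ z+E_3x^{w,(N)},
\end{aligned}\right.
\end{equation}
where $\cC=[G_2,\ H_1+E_2,\ E_2]$, $\cQ=[G_3,\ C_1+E_3,\ E_3]$ and
$$
\cA=\begin{bmatrix}A_0&E_0&E_0\\G_1&A_1+E_1&E_1\\0&0&A_1\end{bmatrix},\quad
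\cB=\begin{bmatrix}0\\0\\B_1\end{bmatrix},\quad
\mathcal E=\begin{bmatrix}E_0\\E_1\\0\end{bmatrix},\quad
\cS=\begin{bmatrix}\widetilde\sigma_0\\\widetilde\sigma_1\\0\end{bmatrix}.
$$
Let $\cK$ be the set of causal $p\times m$ filters with $K(\infty)=0$. The kernel of $K$ is only required to be measurable and exponentially decaying.

\begin{prob}
Find $K\in\cK$ such that the strategies $u_i=K\dot\eta_i$ form an $\varepsilon$-Nash equilibrium of the followers (Definition \ref{defnash}), with $\varepsilon\to0$ as $N\to\infty$.
\end{prob}

\section{Limiting Nash equilibria}

Call $K\in\cK$ {\it stabilizing} if $\det(s-\cA-\cB K\cC)\ne0$ for $\operatorname{Re}s\ge0$. Suppose that all followers use such a $K$. As $N\to\infty$, the private noises average out, and the consistency condition gives $z=Z\dot W$, where
\begin{equation}\label{ZS}
Z=(s-\cA-\cB K\cC)^{-1}(\cS+\cB K\widetilde\sigma_2),\qquad S=\cC Z+\widetilde\sigma_2,\qquad \Omega=SS^*.
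\end{equation}
Both $Z$ and $S$ are causal filters. With this aggregate frozen, a follower faces
\begin{equation}\label{frozen}
\dot\eta=S\dot W+S_w\dot W_i,\qquad e=Pu+P_w\dot W_i+\cQ Z\dot W.
\end{equation}
A control $u$ is admissible if $\sup_t\E|u(t)|^2<\infty$ and $u$ is progressively measurable for the filtration generated by the past increments of $\eta$. It need not be linear or stationary.

\begin{prob}\label{limit}
Find a stabilizing $K\in\cK$ such that $u=K\dot\eta$ minimizes $\limsup_{T\to\infty}\frac1T\E\int_0^T|e|^2dt$ over all admissible controls in \eqref{frozen}.
\end{prob}
We call such a $K$ an {\it equilibrium}. Assumptions \ref{A1} and \ref{A2} are in force from now on.

\subsection{Optimality condition of the followers}

\begin{lemma}\label{foc}
A stabilizing $K\in\cK$ is an equilibrium if and only if $[\Lambda]_+=0$, where
\begin{equation}\label{Lambda}
\Lambda=P^*\big[(PKS+\cQ Z)S^*+(PKS_w+P_w)S_w^*\big].
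\end{equation}
\end{lemma}
\begin{proof}
Let $e$ correspond to $u=K\dot\eta$, and put $g=P^*e$. For admissible $v$, the exponential decay of the kernel of $P$ gives
\begin{equation}\label{expand}
\E\int_0^T\big(|e+Pv|^2-|e|^2\big)dt=\E\int_0^T\big(2\langle g,v\rangle+|Pv|^2\big)dt+O(1).
\end{equation}
The cross-spectral density of $g$ and $\dot\eta$ is $\Lambda$, and $\Lambda(\infty)=0$. If $\ell$ is the kernel of $\Lambda$, Parseval's identity gives
\begin{equation}\label{cov}
\E\Big\langle g(t),\int_{-\infty}^tf(t-r)d\eta(r)\Big\rangle=\int_0^\infty\operatorname{tr}\big(\ell(r)f(r)^\top\big)dr,\qquad f\in L^2(0,\infty).
\end{equation}
If $K$ is an equilibrium, take $v=-\kappa[\Lambda]_+\dot\eta$ with small $\kappa>0$. This shows that $\ell=0$ a.e. on $(0,\infty)$. Conversely, in that case the centered Gaussian variable $g(t)$ is independent of the past increments of $\eta$. The linear term in \eqref{expand} then vanishes for every admissible $v$.
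\end{proof}

The following proper rational matrices depend only on the coefficients of the game:
\begin{gather*}
L=\cC(s-\cA)^{-1}\cB,\qquad \Theta=\widetilde\sigma_2+\cC(s-\cA)^{-1}\cS,\qquad \Phi=P^*\big[P+\cQ(s-\cA)^{-1}\cB\big],\\
\Psi=\Phi^{-1}P^*P,\qquad J=L\Psi,\qquad \Phi_1=\Phi^{-1}P^*\cQ(s-\cA)^{-1}\cS,\qquad \Phi_2=\Phi^{-1}P^*P_wS_w^*.
\end{gather*}
Here $\Phi(\infty)=D_1^\top D_1>0$, $\Psi(\infty)=I$ and $L(\infty)=0$. Finite poles are allowed anywhere. Since $Z=(s-\cA)^{-1}(\cS+\cB KS)$, equations \eqref{ZS} and \eqref{Lambda} give
\begin{equation}\label{CC}
(I-LK)S=\Theta,\qquad Y:=\Psi K\Sigma+K\Omega=\Phi^{-1}\Lambda-\Phi_1S^*-\Phi_2.
\end{equation}
The matrix $L$ describes the effect of the average control on the signals. The signals are exogenous when $L=0$.

\begin{lemma}\label{reg}
If $K$ is an equilibrium, then $K,S\in\cO_+$, $\Lambda\in\cO_-$ and $Y\in\cM_-$.
\end{lemma}
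\begin{proof}
The function $K$ is holomorphic in some half-plane $\operatorname{Re}s>-\alpha$, so only the point $\infty$ is in question. By Lemma \ref{foc} and \eqref{CC}, $Y$ and $S^*$ are holomorphic for $\operatorname{Re}s<0$ and large $|s|$. They are continuous there up to $\T$, with values $0$ and $\widetilde\sigma_2^\top$ at $\infty$. On $\T$, near $\infty$,
$$\Psi K\Sigma+K(I-LK)^{-1}\Theta S^*=Y.$$
Regard the left side as a holomorphic function of the independent variables $(1/s,K,S^*)$. Its derivative in $K$ at $(0,0,\widetilde\sigma_2^\top)$ is right multiplication by $\sigma_2\sigma_2^\top+\widetilde\sigma_2\widetilde\sigma_2^\top>0$.

The implicit function theorem gives $K=\Xi(1/s,S^*,Y)$ on $\T$ near $\infty$, with $\Xi$ holomorphic. The right side is holomorphic to the left of $\T$ and continuous up to it. By Morera's theorem in the variable $1/s$, $K$ extends across $\infty$. The other assertions follow from \eqref{ZS}, \eqref{Lambda} and \eqref{CC}.
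\end{proof}

\subsection{Riccati equation and algebraic form of the strategies}

Write $\C(s)(K)$ for the field generated over $\C(s)$ by all entries of $K$. The main result is the following.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $K$ be any equilibrium.

(i) There are a $p\times p$ matrix $X\in\cO_+$ and rational matrices $M_1=M_1^*$, $M_2$ and $M_3=M_3^*$ such that $(K,X)$ solves the algebraic Riccati system
\begin{equation}\label{Ric}
\left\{\begin{aligned}
(\Psi-KJ)K\Sigma+KM_1-XJ^*&=M_2,\\
(\Psi-KJ)X+KM_2^*-X\Psi^*&=M_3.
\end{aligned}\right.
\end{equation}
There is a nonzero polynomial $\pi$, depending only on the coefficients of the game, such that each $\pi^2M_j$ is a matrix polynomial of degree at most $2\deg\pi$.

(ii) Put $F=\Psi-KJ$ and
\begin{equation}\label{Ham}
\bH=\begin{bmatrix}\Psi&M_2\Sigma^{-1}&M_3\\-J&-M_1\Sigma^{-1}&-M_2^*\\0&J^*\Sigma^{-1}&\Psi^*\end{bmatrix}.
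\end{equation}
The polynomial $\chi=\det(\lambda-\bH)\in\C(s)[\lambda]$ factors as $\chi=\chi_+\chi_0\chi_-$, where
$$\chi_+=\det(\lambda-F),\qquad\chi_0=\det(\lambda+\Omega\Sigma^{-1}),\qquad\chi_-=\det(\lambda-F^*).$$
If $\chi_+$ and $\chi_-$ are coprime, the rows of $[I,\ K,\ X]$ span the left kernel of $\chi_+(\bH)$.

(iii) In all cases, $\C(s)(K)$ is generated over $\C(s)$ by the coefficients of $\chi_+$. Hence $K$, $Z$ and $S$ are algebraic functions of $s$, and
\begin{equation}\label{bound}
[\C(s)(K):\C(s)]\le\binom{2p+m}{p}.
\end{equation}
\end{thm}

\begin{proof}
{\it Step 1: three rational invariants.} The matrix $K\Sigma K^*$ is holomorphic near $\T$ and vanishes at $\infty$. By Laurent decomposition on the circle $\T$, it is uniquely the sum of an element of $\cO_+$ and an element of $\cO_-$, both vanishing at $\infty$. It is fixed by $*$, so
\begin{equation}\label{X}
K\Sigma K^*=X+X^*,\qquad X\in\cO_+.
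\end{equation}
Define
\begin{equation}\label{inv}
M_1=\Omega+JK\Sigma+\Sigma K^*J^*,\qquad M_2=Y+X^*J^*,\qquad M_3=\Psi X-X\Psi^*+KY^*.
\end{equation}
By \eqref{CC}, $\Omega-LK\Omega=\Theta S^*$. Therefore
\begin{equation}\label{M1}
M_1=\Theta S^*+LY+\Sigma K^*J^*\in\cM_-.
\end{equation}
Since $M_1=M_1^*$, it also lies in $\cM_+$. It is rational by \eqref{liou}.

By definition, $M_2\in\cM_-$. Substituting $\Omega=M_1-JK\Sigma-\Sigma K^*J^*$ into $Y$ and using \eqref{X}, we get
$$M_2=FK\Sigma+KM_1-XJ^*\in\cM_+.$$
Thus $M_2$ is rational, and the first equation of \eqref{Ric} holds.

Finally, $M_3\in\cM_+$. By \eqref{X} and the definition of $Y$,
$$M_3-M_3^*=\Psi K\Sigma K^*-K\Sigma K^*\Psi^*+KY^*-YK^*=0.$$
Thus $M_3$ is rational. Inserting $Y^*=M_2^*-JX$ in its definition gives the second equation of \eqref{Ric}.

Let $\pi$ be an even common denominator of $\Phi^{-1},\Phi_1,\Phi_2,\Theta,L,\Psi,J,\Sigma$. Then $\pi Y$ has no finite pole in $\operatorname{Re}s\le0$. By \eqref{M1}, neither has $\pi^2M_1$, and by symmetry it has no finite pole at all. The two expressions for $M_2$ give the same conclusion for $\pi^2M_2$. The definition and symmetry of $M_3$ give it for $\pi M_3$. All $M_j$ are bounded at $\infty$. This proves (i).

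{\it Step 2: triangularization.} We claim that
\begin{equation}\label{tri}
\mathbf U\bH=\begin{bmatrix}F&0&0\\-J&-\Omega\Sigma^{-1}&0\\0&J^*\Sigma^{-1}&F^*\end{bmatrix}\mathbf U,\qquad
\mathbf U=\begin{bmatrix}I&K&X\\0&I&\Sigma K^*\\0&0&I\end{bmatrix}.
\end{equation}
The first block row is \eqref{Ric}. The second follows from the definition of $M_1$ and from $M_2^*=\Sigma K^*\Psi^*+\Omega K^*+JX$. The third is the identity $F^*=\Psi^*-J^*K^*$. Hence $\chi=\chi_+\chi_0\chi_-$.

At $s=\infty$ we have $\chi_\pm=(\lambda-1)^p$. The roots of $\chi_0$ there are nonpositive, because $\Omega(\infty)\ge0$ and $\Sigma(\infty)>0$. The resultant of $\chi_0$ and $\chi_+\chi_-$ is therefore a nonzero element of $\cM$. That is,
\begin{equation}\label{cop}
\chi_0\text{ is coprime to }\chi_+\chi_-\text{ in }\cM[\lambda].
\end{equation}

{\it Step 3: descent to the rational functions.} Let $n=2p+m$. Matrices act on the right on $\cM^{1\times n}$, and all kernels are left kernels. A subspace is {\it defined over} a subfield if it has a basis with entries in that subfield. Equivalently, its reduced row echelon basis has this property.

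Let $\cV_+$ be the span of the first block row of $\mathbf U$, and let $\cV_-$ be the span of the first two block rows. Both are invariant under $\bH$. The characteristic polynomials of $\bH$ on $\cV_+$ and on $\cV_-/\cV_+$ are $\chi_+$ and $\chi_0$. Clearly $\cV_+$ is defined over $\cM_+$. By \eqref{X} and a dimension count,
$$\cV_-=\big\{(v_1,v_2,v_3):\ v_1X^*-v_2\Sigma K^*+v_3=0\big\},$$
so $\cV_-$ is defined over $\cM_-$.

Let $d$ be the monic greatest common divisor of $\chi_+$ and $\chi_-$. By \eqref{cop},
$$d=\gcd(\chi_+,\chi/\chi_+)\in\cM_+[\lambda],\qquad d=\gcd(\chi_-,\chi/\chi_-)\in\cM_-[\lambda].$$
Thus $d\in\C(s)[\lambda]$, and $\mathcal N=\ker d(\bH)^n$ is defined over $\C(s)$. By \eqref{cop} again, $d(\bH)$ is invertible on $\cV_-/\cV_+$. Consequently
$$\cV_0:=\cV_+\cap\mathcal N=\cV_-\cap\mathcal N.$$
The echelon basis of $\cV_0$ has entries in both $\cM_+$ and $\cM_-$. Hence $\cV_0$ is defined over $\C(s)$.

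Put $\chi_1=\chi_+/\gcd(\chi_+,d^n)$. It is coprime to $d$, and therefore to $\chi_+/\chi_1$ and to $\chi_-$. It is also coprime to $\chi_0$. So $\ker\chi_1(\bH)$ has dimension $\deg\chi_1$, as does its intersection with $\cV_+$. Primary decomposition of $\cV_+$ now gives
\begin{equation}\label{dec}
\cV_+=\cV_0\oplus\ker\chi_1(\bH).
\end{equation}
The case $d=1$ completes the proof of (ii).

Let $\mathbb F$ be the field generated over $\C(s)$ by the coefficients of $\chi_+$. Then $\chi_1\in\mathbb F[\lambda]$, so $\cV_+$ is defined over $\mathbb F$ by \eqref{dec}. Its echelon basis is $[I,\ K,\ X]$, whence $\C(s)(K)\subset\mathbb F$. The reverse inclusion follows from the definition of $\chi_+$.

Since $\chi_+$ is a monic factor of $\chi$, the field $\mathbb F$ is algebraic over $\C(s)$. A $\C(s)$-embedding of $\mathbb F$ into an algebraic closure is determined by the image of $\chi_+$. This image is a monic factor of $\chi$ of degree $p$, and there are at most $\binom np$ such factors. This proves \eqref{bound}. By \eqref{ZS}, the entries of $Z$ and $S$ also lie in $\mathbb F$.
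\end{proof}

\begin{remark}
Part (i) alone does not imply (iii), because a matrix Riccati equation can have a continuum of solutions. Step 3 covers this case. When $d=1$, the finitely many coefficients of the $\pi^2M_j$ determine $K$ up to at most $\binom{2p+m}p$ choices. The theorem does not evaluate these coefficients.
\end{remark}

\subsection{Existence and sharpness of the degree}

\begin{thm}\label{exist}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $A_0$ be Hurwitz. Fix all coefficients except $\mathbf E=(E_0,E_1,E_2,E_3)$. Then an equilibrium exists for every sufficiently small $\mathbf E$. For some $\alpha>0$, its kernel $k$ depends analytically on $\mathbf E$ in the norm $\|e^{\alpha|t|}k\|_{L^1}+\|e^{\alpha|t|}k\|_{L^\infty}$.
\end{thm}
\begin{proof}
At $\mathbf E=0$ the matrix $s-\cA-\cB K\cC$ is block triangular, so every $K$ is stabilizing. Moreover, $S=\Theta$ and $\cQ Z$ do not depend on $K$. Hence
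$$\Lambda=P^*PK(\Sigma+\Theta\Theta^*)+\Lambda_0$$
with a fixed strictly proper rational filter $\Lambda_0$.

A real rational matrix that is positive definite on $\T$ has square spectral factors which, together with their inverses, are rational causal filters \cite{Yo}. Write $P^*P=\Gamma_1^*\Gamma_1$ and $\Sigma+\Theta\Theta^*=\Gamma_2\Gamma_2^*$ in this way. Choose $\alpha\in(0,1)$ so that the eigenvalues of $\cA$ at $\mathbf E=0$ and the poles of $\Gamma_j^{\pm1}$ lie in $\operatorname{Re}s<-\alpha$.

Kernels with finite norm form a Banach algebra under convolution, to which we adjoin constants. On its causal kernels, the map $K\mapsto[\Gamma_1^*\Gamma_1K\Gamma_2\Gamma_2^*]_+$ is an isomorphism. Its inverse is
$$G\mapsto\Gamma_1^{-1}\big[(\Gamma_1^*)^{-1}G(\Gamma_2^*)^{-1}\big]_+\Gamma_2^{-1}.$$
Thus $[\Lambda]_+=0$ has a unique solution $K^0$ at $\mathbf E=0$. Near $(K^0,0)$, the matrix $(s-\cA-\cB K\cC)/(s+1)$ remains invertible in the causal algebra. There $K$ is stabilizing and $[\Lambda]_+$ is analytic in $(K,\mathbf E)$. The analytic implicit function theorem and Lemma \ref{foc} finish the proof.
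\end{proof}

\begin{thm}\label{sharp}
For all $p,m\ge1$ there is a game satisfying Assumptions \ref{A1} and \ref{A2} with an equilibrium $K$ for which $\chi$ has Galois group $\mathfrak S_{2p+m}$ over $\C(s)$. For this equilibrium, equality holds in \eqref{bound}. If $2p+m\ge5$, some entry of $K$ cannot be expressed by radicals over $\C(s)$.
\end{thm}
\begin{proof}
Let $\mathbf 1$ denote matrices of ones. Take $x_0\in\R^m$, $x_i\in\R^p$ and
$$
\begin{aligned}
dx_0&=-x_0dt+\diag(\sqrt1,\dots,\sqrt m)dW,& dx_i&=(-x_i+u_i)dt,\\
dy_i&=(x_0+\rho\mathbf 1x^{(N)})dt+dW_i,& e_i&=u_i+\diag(a_1,\dots,a_p)x^{(N)}-\mathbf 1x_0.
\end{aligned}
$$
For small $(a,\rho)$, let $K$ be given by Theorem \ref{exist}. Here $P=I$, $\Sigma=I$, $L=\rho\mathbf 1/(s+1)$ and
$$\Psi=\diag(\psi_k),\quad\psi_k=\frac{s+1}{s+1+a_k},\qquad\Theta\Theta^*=\diag(\omega_j),\quad\omega_j=\frac j{1-s^2}.$$
The functions $K^*$, $S^*$ and $Y=\Psi(\Lambda+\mathbf 1\Theta S^*)$ are jointly analytic in $(s,a,\rho)$ for $\operatorname{Re}s<\alpha$, away from the points $-1$ and $-1-a_k$. At $\rho=0$ the roots of $\chi_+$, $\chi_0$ and $\chi_-$ are the $\psi_k$, the $-\omega_j$ and the $\psi_k^*$, respectively. We show that a small $\rho$ turns crossings of these roots into branch points.

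{\it Step 1: crossings.} Put $\beta_j=\sqrt{1+j}$. At $(a,\rho)=0$ we have $\Lambda_{kj}=K_{kj}(1+\omega_j)-\omega_j$. Direct substitution shows that
$$K_{kj}=\frac{\beta_j-1}{s+\beta_j},\qquad Y_{kj}=\frac{(\beta_j-1)(\beta_j-s)}{1-s^2}.$$
At $s=-\beta_j$, the function $1+\omega_j$ has a simple zero, $Y_{kj}\ne0$, and $-\omega_r=r/j\ne1$ for $r\ne j$.

Now fix small distinct $a_k>0$, still with $\rho=0$. Then $\psi_k+\omega_j$ has a simple zero $s_{kj}$ near $-\beta_j$, and $Y_{kj}(s_{kj})\ne0$. At $s_{kj}$, the polynomial $f=\chi_+\chi_0$ has the double root $\lambda_{kj}=\psi_k(s_{kj})\ne0$. Its other roots are simple, and so are the roots of $\chi_-$.

{\it Step 2: branch points.} By \eqref{CC},
$$\big[I+J(\lambda-\Psi)^{-1}K\big](\lambda+\Omega)=\lambda+\Theta S^*+\lambda L(\lambda-\Psi)^{-1}Y.$$
Therefore
$$f=\det(\lambda-\Psi)\det\big(\lambda+\Theta S^*+\lambda L(\lambda-\Psi)^{-1}Y\big),$$
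which continues $f$ to the left half-plane. Differentiation at $\rho=0$ gives
$$\partial_\rho f=\prod_l(\lambda-\psi_l)\prod_r(\lambda+\omega_r)\sum_r\frac1{\lambda+\omega_r}\Big[(\Theta\,\partial_\rho S^*)_{rr}+\frac\lambda{s+1}\sum_l\frac{Y_{lr}}{\lambda-\psi_l}\Big].$$
At $(s_{kj},\lambda_{kj})$ only the term $(l,r)=(k,j)$ survives, and it is nonzero.

Near this point, Weierstrass preparation writes $f$ as a unit times $(\lambda-t(s,\rho))^2-D(s,\rho)$. Here $D(s,0)=(\psi_k+\omega_j)^2/4$ has a double zero at $s_{kj}$, and $\partial_\rho D(s_{kj},0)\ne0$. The nearby critical value of $D(\cdot,\rho)$ is $\rho\,\partial_\rho D(s_{kj},0)+O(\rho^2)$. So for small $\rho\ne0$, $D(\cdot,\rho)$ has two simple zeros near $s_{kj}$. A loop around one of them exchanges the two roots close to $\lambda_{kj}$ and fixes all other roots of $\chi$.

{\it Step 3: the group.} The $2p+m$ rational functions $\psi_k,-\omega_j,\psi_k^*$ are distinct. Choose a base point $s_0\in\mathrm i\R$ and paths in the left half-plane from $s_0$ to small circles around the $s_{kj}$. Let them avoid all poles and coincidences of these functions. For small $\rho$, the roots of $\chi$ stay close to these functions along the paths. By Step 2, the monodromy group contains every transposition of a root of $\chi_+$ with a root of $\chi_0$.

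The substitution $s\mapsto-s$ fixes $\chi_0$ and exchanges $\chi_+$ with $\chi_-$. Continuation from $-s_0$ to $s_0$ close to the imaginary axis preserves each of the three factors. Hence the group also contains every transposition of a root of $\chi_-$ with a root of $\chi_0$. These transpositions generate $\mathfrak S_{2p+m}$, and monodromy permutations belong to the Galois group.

By Theorem \ref{main}(iii), $\C(s)(K)$ is the fixed field of the stabilizer of a set of $p$ roots. Its degree is therefore $\binom{2p+m}p$. The symmetric group acts faithfully on such sets, so the normal closure of this field has group $\mathfrak S_{2p+m}$. This group is not solvable when $2p+m\ge5$.
\end{proof}

\section{$\varepsilon$-Nash equilibria analysis}

We return to \eqref{agg}. Suppose that all followers except $i$ use $K'\in\cK$, and that the resulting system with input $u_i$ is exponentially stable. By linearity,
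\begin{equation}\label{dev}
\dot\eta_i=\dot\eta_i^0+L_Nu_i,\qquad e_i=e_i^0+P_Nu_i,
\end{equation}
where $L_N,P_N$ are causal filters and $\eta_i^0,e_i^0$ correspond to $u_i=0$. Follower $i$ can subtract $L_Nu_i$ from his observation. As is customary in partially observed linear control (cf. \cite{Be}), we define his information through $\eta_i^0$. A deviation is admissible if it has bounded second moments and is progressively measurable for the past increments of $\eta_i^0$.

\begin{definition}\label{defnash}
A filter $K'\in\cK$ is an $\varepsilon$-Nash equilibrium if, for every $i$, the above system is exponentially stable, the feedback $u_i=K'\dot\eta_i$ defines an admissible control, and no admissible deviation lowers $\mathcal J_i$ by more than $\varepsilon$.
\end{definition}

\begin{thm}\label{nash}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $K$ be an equilibrium. There are constants $C,c>0$ and rational filters $K_r\in\cK$ with at most $mr$ states such that, for all large $N$ and $r$, $K_r$ is an $\varepsilon$-Nash equilibrium with
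$$\varepsilon=C(N^{-1}+e^{-cr})^2.$$
In particular, $O(\log N)$ states give $\varepsilon=O(N^{-2})$. The filter $K$ itself is an $O(N^{-2})$-Nash equilibrium.
\end{thm}

We first prove a perturbation estimate.

\begin{lemma}\label{pert}
Let $K$ be an equilibrium, let $K'\in\cK$, and put $h=N^{-1}+\sup_{\operatorname{Re}s\ge0}|(s+1)(K'-K)|$. If $h$ is small enough, then $K'$ is a $Ch^2$-Nash equilibrium, with $C$ independent of $K'$ and $N$.
\end{lemma}
\begin{proof}
Let $\overline W=(N-1)^{-1/2}\sum_{j\ne i}W_j$, a Brownian motion independent of $(W,W_i)$. In \eqref{agg},
$$
\begin{aligned}
x^{w,(N)}&=\tfrac1N(s-A_1)^{-1}\sigma_1\big(\dot W_i+\sqrt{N-1}\,\dot{\overline W}\big),\\
u^{(N)}&=\tfrac1Nu_i+\tfrac{N-1}NK'\big(\cC z+E_2x^{w,(N)}+\widetilde\sigma_2\dot W\big)+\tfrac{\sqrt{N-1}}NK'S_w\dot{\overline W}.
\end{aligned}
$$
For small $h$, a Neumann series shows that $s-\cA-\frac{N-1}N\cB K'\cC$ is invertible on $\operatorname{Re}s\ge0$. Its inverse is uniformly $O(1/|s+1|)$. Thus the system is stable, and $L_N$ and $P_N-P$ are uniformly $O(1/N)$. In particular, the feedback control $\bar u=(I-K'L_N)^{-1}K'\dot\eta_i^0$ is admissible. Let $\bar e$ be its cost output.

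The same formulas control the transfer functions to $\dot\eta_i^0$ and $\bar e$. Those from $(W,W_i)$ differ from their counterparts in Lemma \ref{foc} by $O(h/|s+1|)$. Those from $\overline W$ are $O(N^{-1/2}/|s+1|)$. Hence the cross-spectral density $\Lambda_N$ of $g=P_N^*\bar e$ and $\dot\eta_i^0$ satisfies
$$\|\Lambda_N-\Lambda\|_{L^2(\mathrm i\R)}\le Ch.$$
By Assumption \ref{A2}, both $P_N^*P_N$ and the spectral density of $\dot\eta_i^0$ are at least $\kappa I$, for a fixed $\kappa>0$.

Let $\xi=\int_{-\infty}^tf(t-r)d\eta_i^0(r)$ with $f\in L^2(0,\infty)$. Since $[\Lambda]_+=0$, the analogue of \eqref{cov} gives
$$|\E\langle g(t),\xi\rangle|\le Ch\|f\|_{L^2}\le Ch(\E|\xi|^2)^{1/2}.$$
Gaussian conditional expectations are linear projections. So the conditional expectation of $g(t)$ given the past increments of $\eta_i^0$ has $L^2$ norm at most $Ch$.

Let $\bar u+v$ be admissible. The difference $1_{[0,T]}P_Nv-P_N(1_{[0,T]}v)$ is bounded in $L^2(dt\otimes\mathbb P)$, uniformly in $T$. Expanding as in \eqref{expand} and using Parseval's identity, we obtain
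$$\E\int_0^T\big(|\bar e+P_Nv|^2-|\bar e|^2\big)dt\ge\int_0^T\Big(\kappa\E|v|^2-2Ch(\E|v|^2)^{1/2}\Big)dt-o(T)\ge-\frac{C^2h^2}\kappa T-o(T).$$
Divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nash}]
By Lemma \ref{reg}, $(s+1)K(s)$ is a holomorphic function of $w=(s-1)/(s+1)$ in a disc of radius greater than one. Write it as $\sum_jk_jw^j$, and put $K_r=(s+1)^{-1}\sum_{j<r}k_jw^j$. This filter is realized by a chain of $r$ first-order filters for each of the $m$ signals. Cauchy's estimates give $|(s+1)(K_r-K)|\le Ce^{-cr}$ on $\operatorname{Re}s\ge0$. Apply Lemma \ref{pert} to $K_r$ and to $K$.
\end{proof}

\section{An explicit example}

This section illustrates how the constants in the algebraic equation can be determined without weak coupling. We take the scalar followers of \cite{SS} with additive noise, omit the leader, and let each follower observe his own state:
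$$dx_i=[Ax_i+Bu_i+Ex^{(N)}]dt+\sigma dW_i+\widetilde\sigma dW,\qquad|e_i|^2=Ru_i^2+Q(x_i-\theta x^{(N)})^2.$$
Here $A<0$, $R>0$, $Q\ge0$, $\theta\in\R$, and $B,E,\sigma,\widetilde\sigma$ are nonzero. Put
\begin{gather*}
q=QB^2/R,\quad\beta=\sqrt{A^2+q},\quad\delta=\beta^2+AE-q\theta,\quad\nu=\sigma^2/\widetilde\sigma^2,\quad\gamma=\sqrt{1+\nu},\\
\Delta_0=\beta^2-s^2,\qquad\Delta=\delta+Es-s^2.
\end{gather*}
Assume $\delta>0$. For $\tau>0$ let $g=\sqrt{\nu+\tau^2}$, and consider
\begin{equation}\label{tau}
\nu E^2=\beta^2(\gamma-g/\tau)^2+2\delta(\gamma g-\tau-\nu).
\end{equation}
Both terms on the right vanish at $\tau=1$ and increase strictly as $\tau$ moves away from $1$. Their sum tends to infinity at both ends. So \eqref{tau} has one root in $(0,1)$ and one in $(1,\infty)$. For either root, define $v=\tau/g$, $\mu=\gamma v\ne1$, $c=\delta g-\beta^2/v$, and $a,b>0$ by
$$a^2=\beta^2+cv^3=(1-v^2)\beta^2+v^2\delta\tau,\qquad b^2=\beta^2+\frac{cv^2}\gamma=\Big(1-\frac v\gamma\Big)\beta^2+\frac v\gamma\delta\tau.$$

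\begin{mypro}\label{scalar}
Under these conditions, let $\tau$ be the root of \eqref{tau} with $(\tau-1)E>0$. Problem \ref{limit} has a solution if and only if $a<3b$. It is then unique and is given by
\begin{equation}\label{formula}
K=\frac{(s-A)(1-U^{-1})-E}{BE},\qquad U=\frac{\Delta_0+cV}\Delta,\qquad V=v\,\frac{s+\zeta}{\mu s+\zeta},
\end{equation}
where, for $\operatorname{Re}s\ge0$, $\zeta(s)$ is the only root with positive real part of
\begin{equation}\label{cubic}
\zeta(\zeta^2-a^2)+\mu s(\zeta^2-b^2)=0.
\end{equation}
\end{mypro}

\begin{proof}
{\it Step 1: reduction.} By Lemma \ref{reg}, we may assume $K\in\cO_+$. Put $U^{-1}=1-E(1+BK)/(s-A)$. Then $K$ is stabilizing exactly when $U^{\pm1}\in\cO_+$, and $S=\widetilde\sigma U$. Formula \eqref{Lambda} becomes
$$-\frac{EB(s+A)}{R\widetilde\sigma^2}\Lambda=\Big(\Delta-\frac{\Delta_0}U\Big)(\nu+UU^*)+q\theta(\nu+U^*).$$
Write $\nu+UU^*=\Gamma\Gamma^*$ with $\Gamma^{\pm1}\in\cO_+$ and $\Gamma(\infty)=\gamma$. By Lemma \ref{foc}, $K$ is an equilibrium exactly when $(\Delta-\Delta_0/U)\Gamma$ is entire. This function is bounded at $\infty$, since $U^{-1}=1-E/s+O(s^{-2})$. Equilibria therefore correspond to the real solutions of
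\begin{equation}\label{red}
U^{\pm1},\Gamma^{\pm1}\in\cO_+,\quad U(\infty)=1,\quad\Gamma(\infty)=\gamma,\quad\Gamma\Gamma^*=\nu+UU^*,\quad(\Delta-\Delta_0/U)\Gamma=c,
\end{equation}
with some constant $c$. Note that the last equation implies the expansion of $U^{-1}$, and hence $K(\infty)=0$.

{\it Step 2: the constants.} Given \eqref{red}, put $V=U/\Gamma$ and $\xi=\Delta\Gamma=c+\Delta_0/V$. The invariant is
$$\Pi:=\Delta\Gamma+\nu\Delta^*/\Gamma+\Delta_0V=\xi+\xi^*-cVV^*.$$
It is even, has no finite pole in $\operatorname{Re}s\ge0$, and is asymptotic to $-2\gamma s^2$. So $\Pi=2\gamma\Delta_0+c+\nu c'$ for a constant $c'$. Also $\xi(\Pi-\xi-\Delta_0V)=\nu\Delta\Delta^*$, which at $s=\beta$ gives $cc'=\Delta(\beta)\Delta(-\beta)$.

With $b_1=2(\delta-\beta^2)+E^2$, we have $\Delta\Delta^*=\Delta_0^2+b_1\Delta_0+\Delta(\beta)\Delta(-\beta)$. For arbitrary $V,c,c'$, with $\xi=c+\Delta_0/V$ and $\Pi=2\gamma\Delta_0+c+\nu c'$, expansion gives
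\begin{equation}\label{id}
\xi(\Pi-\xi-\Delta_0V)-\nu(\Delta_0^2+b_1\Delta_0+cc')=\frac{\Delta_0}{V^2}\big[s^2(1-\gamma V)^2-\mathfrak p(V)\big],
\end{equation}
where $\mathfrak p(V)=\beta^2(1-\gamma V)^2+cV^3+(\nu b_1-2\gamma c)V^2+(c-\nu c')V$. Hence $s^2(1-\gamma V)^2=\mathfrak p(V)$.

The function $V$ is not even. Otherwise it would be constant by Liouville's theorem. Then $UU^*=1$, and so $U=1$, contrary to $E\ne0$. By the implicit function theorem, $v=V(0)$ must be a multiple root of $\mathfrak p$. Thus
\begin{equation}\label{p}
\mathfrak p(V)=(1-V/v)^2(\beta^2+cv^2V).
\end{equation}
Put $\tau=U(0)>0$. At $s=0$, \eqref{red} gives $\Gamma(0)=g$, $v=\tau/g$ and $c=\delta g-\beta^2/v$. Comparing the coefficients of $V^2$ in \eqref{p} gives exactly \eqref{tau}.

{\it Step 3: the branch.} Put $\zeta=-s(1-\gamma V)/(1-V/v)$. Then $\zeta^2=\beta^2+cv^2V$, so $\zeta\in\cO_+$. Also $V(\mu s+\zeta)=v(s+\zeta)$, and \eqref{cubic} follows.

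A number $\mathrm iy$, with $y$ real, solves \eqref{cubic} exactly when
$$\mathrm i\mu s=\varphi(y):=y(y^2+a^2)/(y^2+b^2).$$
So there is no imaginary root for $\operatorname{Re}s>0$. For large $s$ the roots are asymptotic to $b,-b,-\mu s$. Hence exactly one root has positive real part throughout $\operatorname{Re}s>0$. Our $\zeta$ is this root. Otherwise $\zeta(0)=-a$, and $s+\zeta(s)$ would vanish at some $s>0$, forcing $\mu=1$.

The numerator of $\varphi'$ is $y^4+(3b^2-a^2)y^2+a^2b^2$. It has a real zero exactly when $a\ge3b$. In that case there is an $s_0\in\mathrm i\R$ at which \eqref{cubic} has a multiple imaginary root, so all three roots are imaginary. Since $\zeta$ is holomorphic at $s_0$, the identity $\varphi(-\mathrm i\zeta)=\mathrm i\mu s$ shows that $\varphi'(-\mathrm i\zeta(s_0))\ne0$. Then $\zeta$ is imaginary on an interval of $\mathrm i\R$, and by analyticity on all of it. This contradicts $\zeta(0)=a$. So $a<3b$ is necessary.

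{\it Step 4: verification and choice of $\tau$.} Let $\tau$ be either root of \eqref{tau}, and suppose $a<3b$. For $s\in\mathrm i\R$, \eqref{cubic} has exactly one imaginary root, which is simple. The other two are symmetric about the imaginary axis. So the root $\zeta$ with positive real part is simple on the closed right half-plane and lies in $\cO_+$.

Define $V$ by \eqref{formula}. Then $V^{\pm1}\in\cO_+$, and $V$ is not even because $V(0)\ne V(\infty)$. By \eqref{tau}, we can choose $c'$ so that \eqref{p} holds. Reversing Step 3 and using \eqref{id}, we find a constant $\kappa$ such that $\xi=c+\Delta_0/V$ satisfies
$$\Pi=\xi+\frac{\nu\Delta\Delta^*+\kappa}\xi+\frac{\Delta_0^2}{\xi-c}.$$
The same equation holds for $\xi^*\ne\xi$. Subtracting gives $(1-VV^*)\xi\xi^*=\nu\Delta\Delta^*+\kappa$. Since $\xi(0)=\delta g$, we get $\kappa=0$.

In $\operatorname{Re}s\ge0$, the polynomials $\Delta$ and $\Delta^*$ have one zero each, $d_+$ and $d_-$. They satisfy $d_+d_-=\delta$ and $d_+-d_-=E$. We have $\xi(\Pi-\xi-\Delta_0V)=\nu\Delta\Delta^*$, $\xi(0)>0$ and $\xi(+\infty)=-\infty$. So $\xi$ has exactly one zero $d$ in this half-plane. It is simple, and $d\in\{d_+,d_-\}$.

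At $s=d$ we have $\zeta^2=(1-v^2)\beta^2+v^2d^2$, so $\zeta>vd$. Equation \eqref{cubic} there becomes
$$\delta\tau=d^2+\frac{(\mu-1)d(d-\zeta)}{1-v^2}.$$
If $\tau>1$, then $\mu>1$, and this gives
$$\delta\tau<d^2\frac{\mu+v}{1+v}=d^2\tau\frac{\gamma+1}{g+\tau}<d^2\tau.$$
Both inequalities reverse if $\tau<1$. Hence $d=d_+$ exactly when $(\tau-1)E>0$. This is the condition for $\Gamma=\xi/\Delta$ and its inverse to lie in $\cO_+$. In that case $U=V\Gamma$ satisfies \eqref{red}. Together with Steps 2 and 3, this proves the proposition.
\end{proof}

\begin{remark}
The formulas for $a$ and $b$ give $a^2\le\max(2,\mu)b^2$. Since $\mu<\gamma$, and $\mu<1$ when $E<0$, the condition $a<3b$ holds whenever $\nu\le80$ or $E<0$. With $\beta,\delta,\nu$ fixed, $a^2/b^2\to\gamma$ as $E\to+\infty$. So the condition can fail when $\nu>80$, and Assumptions \ref{A1} and \ref{A2} alone do not imply existence.
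\end{remark}

\section{Conclusion}

Private observation of a hidden common noise takes a stationary LQG mean field game out of the class of finite-dimensional filters, but a Riccati structure remains over the field of rational functions. Under Assumptions \ref{A1} and \ref{A2}, every equilibrium in the sense of Problem \ref{limit} is algebraic. The largest possible degree is exactly $\binom{2p+m}p$, and $O(\log N)$ filter states implement the equilibrium with Nash error $O(N^{-2})$.

Existence and uniqueness for strongly coupled matrix models remain open. The method also leaves untreated nonlinear equilibria, multiplicative noise, finite horizons and the optimal choice of the leader's strategy.

\end{document}
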